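# Reshuffling Infinite Data: The Optimal Noise Floor of Doubly Stochastic SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** On strongly convex finite sums, random reshuffling accelerates SGD from $\mathcal O(1/T)$ to $\mathcal O(1/T^2)$. When the components are themselves expectations, their Monte Carlo noise brings the rate back to $1/T$. We show that this loss comes from drawing the noise independently, and we determine how much any other way of drawing it can recover. We assume only the expected residual condition and finite variance at the optimum. First, we give a sampler that draws two candidates per step and keeps one, without looking at any gradient. With it, plain SGD has mean squared error $o(1/T)$ on *every* such problem. The error is $\mathcal O(\log T/T^2)$ whenever the noise at the optimum lies in the Hilbert space of a bounded kernel, in any dimension. Second, we find the smallest worst-case noise floor of SGD over all sampling schemes that represent the distribution fairly, including schemes that know the problem in advance. The answer is an explicit function of the stepsize, the conditioning, and the spectrum of the noise. For bounded orthonormal systems, our sampler attains it up to one logarithmic factor.

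## 1 Introduction

Many objectives in machine learning are finite sums of expectations,

$$F(x)=\frac1n\sum_{i=1}^n\mathbb E_\eta f_i(x;\eta).$$

Examples arise in variational inference, diffusion models, and randomized smoothing. The standard solver is SGD with doubly stochastic gradients, which samples both the index $i$ and the noise $\eta$.

Kim et al. (2024) analyzed this method under the expected residual (ER) condition, which permits unbounded multiplicative noise. They also asked whether random reshuffling (RR) accelerates it as much as it accelerates ordinary SGD. For strongly convex components, they obtained an iteration complexity of the form

$$\widetilde{\mathcal O}\left(\sigma_{\rm mc}^2/\epsilon+\sigma_{\rm sub}/\sqrt\epsilon\right).$$

Reshuffling improves the subsampling term. The Monte Carlo term is untouched, and it eventually dominates.

The law of $\eta$, however, is chosen by the user, who need not sample it independently. This raises two questions. Can infinite data be reshuffled? And what is the most that any choice of samples can achieve?

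Existing low-discrepancy analyses of SGD do not answer these questions. They require regularity of the individual integrands (Lapeyre et al., 1990; Lu et al., 2022a), which the ER condition is meant to avoid. Under ER, even antithetic sampling can make the mean squared error infinite (Remark 1). In this work, we answer both questions under ER.

> **Technical Contributions**
>
> - **Theorem 1** bounds the error of SGD with a new sampler in terms of a single function, the gradient noise at the optimum.
> - **Corollary 1** gives the rate $o(1/T)$ on every problem, and the rate of RR, up to a logarithm, when this function has finite kernel norm.
> - **Theorems 2 and 3** identify the limit of all fair sampling schemes. Suppose that the noise has magnitudes $s_1\ge s_2\ge\cdots$ in a bounded orthonormal system. At stepsize $\gamma$, the optimal noise floor is, up to a logarithm,
> $$\frac{L\mathcal L}{\mu}\,\gamma^2\Big(\sum_{j\le J}s_j\Big)^2+\gamma\sum_{j>J}s_j^2,\qquad J=\Big\lfloor\frac{\mu}{\gamma L\mathcal L}\Big\rfloor,$$
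> where $\mu$, $L$, and $\mathcal L$ are the strong convexity, smoothness, and ER constants.

> **Practical Insights**
>
> - **Monte Carlo noise can be reshuffled too.** The factor $n$ in the rate of RR is an instance of $(\sum_js_j)^2/\sum_js_j^2$. This ratio can be finite for infinite data.
> - **When does the choice of samples start to matter?** With $r$ equally noisy directions, no fair scheme improves the order of the worst-case floor until $\gamma$ falls below $\mu/(rL\mathcal L)$.

## 2 Preliminaries

**Notation.** We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$. The symbol $\mathbb E_\varphi$ integrates over the sampling distribution with everything else fixed, and $\|\cdot\|_\varphi$ is the norm of $L^2(\varphi)$. Conditional expectation given the first $t$ steps is denoted $\mathbb E_t$.

### 2.1 SGD with Doubly Stochastic Gradients

Let $\xi\sim\varphi$ collect all the randomness in one gradient estimate, and let $g(x;\xi)$ be a jointly measurable integrand with $\mathbb E_\varphi g(x;\cdot)=\nabla F(x)$. We study the unmodified iteration

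$$x_{t+1}=x_t-\gamma\, g(x_t;\xi_t)$$

and vary only how the sequence $(\xi_t)$ is generated.

The basic case is $\xi=(i,\eta)$. One may also take $\xi$ to be a minibatch together with the Monte Carlo samples that it shares. Kim et al. (2024, Theorems 2 and 3) establish Assumption 2 below for such estimators, allowing any correlation within the batch.

### 2.2 Technical Assumptions

**Assumption 1.** The objective $F:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth.

Let $x_*$ be its minimizer and $\Delta(x)=F(x)-F(x_*)$. We split the estimator as

$$g(x;\xi)=\nabla F(x)+h(\xi)+e(x;\xi),\qquad h(\xi)=g(x_*;\xi).$$

Both the *noise at the optimum* $h$ and the *residual* $e(x;\cdot)$ have mean zero.

**Assumption 2 (ER and finite variance at the optimum).** We have $\sigma^2=\|h\|_\varphi^2<\infty$, and there is $\mathcal L\ge\mu$ such that $\|e(x;\cdot)\|_\varphi^2\le2\mathcal L\,\Delta(x)$ for all $x$.

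The ER condition is studied by Gower et al. (2021). It requires no continuity of $g$ in either argument. We sometimes consider the special case of *convex losses*, where $g(x;\xi)=\nabla f(x;\xi)$ and every $f(\cdot;\xi)$ is convex.

**Remark 1 (Negative dependence can be harmful).** Let $g(x;\eta)=(\mu+\eta)x$, where $\eta$ is symmetric with finite variance and infinite fourth moment. Both assumptions hold. Two steps with the antithetic pair $\eta,-\eta$ multiply $x$ by $(1-\gamma\mu)^2-\gamma^2\eta^2$, which has infinite second moment.

### 2.3 Kernels

By a *kernel* we mean a function

$$K(\xi,\xi')=\sum_j\lambda_j\psi_j(\xi)\psi_j(\xi'),$$

where $\lambda_j>0$ and $(\psi_j)$ is a finite or countable orthonormal system of mean-zero functions in $L^2(\varphi)$. Every bounded, centered, positive semidefinite kernel with a separable feature space has this form, as one sees by diagonalizing the covariance of its feature map. We call $K$ *complete* if the $\psi_j$ span the mean-zero subspace of $L^2(\varphi)$.

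Define

$$\hat h_j=\mathbb E_\varphi[h\psi_j]\in\mathbb R^d,\qquad \sigma_\perp^2=\sigma^2-\sum_j\|\hat h_j\|^2 .$$

The kernel norm is given by $\|h\|_K^2=\sum_j\|\hat h_j\|^2/\lambda_j$ if $\sigma_\perp=0$, and is infinite otherwise.

## 3 Main Results

### 3.1 Reshuffling Infinite Data

#### 3.1.1 Algorithm

Given a stepsize $\gamma$, set

$$N=\Big\lceil\frac{16}{\gamma\mu}\Big\rceil,\qquad \beta=\sqrt{\frac{\mu}{32\mathcal L}},\qquad \nu=\frac{\beta^2}{700\log N}.$$

For convex losses, we may take $\beta=1/4$ instead. Choose a kernel with $K(\xi,\xi)\le\nu$ for all $\xi$, and let $\operatorname{clip}_\beta$ be the projection onto $[-\beta,\beta]$.

**Balanced sampling.** Each epoch consists of the following steps for $t=0,\dots,N-1$.

1. Draw two independent candidates $\zeta,\zeta'\sim\varphi$.
2. Score each by its similarity to the samples already used in this epoch, $\Phi_t(\cdot)=\sum_{i<t}K(\cdot,\xi_i)$.
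3. Set $\xi_t=\zeta$ with probability $\frac12\big(1-\operatorname{clip}_\beta(\Phi_t(\zeta)-\Phi_t(\zeta'))\big)$, and $\xi_t=\zeta'$ otherwise.
4. Take one SGD step with $g(x_t;\xi_t)$.

The sampler never sees an iterate or a gradient, so its output can be precomputed. Each step takes $\mathcal O(N)$ kernel evaluations. For a kernel of rank $J$, it suffices to keep $J$ running sums.

#### 3.1.2 General Error Bound

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\gamma\le1/(16(L+\mathcal L))$, and define*

$$V=\gamma\sigma_\perp^2+\sum_j\|\hat h_j\|^2\min\Big\{\gamma+\frac{\lambda_j}{\mu},\ \frac{L\gamma^2}{\lambda_j}\Big\}.$$

*Then SGD with balanced sampling satisfies, for every $T\ge1$,*

$$\mathbb E\|x_T-x_*\|^2\lesssim e^{-\gamma\mu T/8}\|x_0-x_*\|^2+\frac V\mu,$$

$$\frac1T\sum_{t<T}\mathbb E\Delta(x_t)\lesssim\frac{\|x_0-x_*\|^2}{\gamma T}+V .$$

The proof is in Appendix A.2. The choice $K=0$ is independent sampling, and it gives the usual floor $V=\gamma\sigma^2$.

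**Why does it work?** The sampler has two properties. Over one step it is almost independent of the past: the conditional density of $\xi_t$ lies in $[1-\beta,1+\beta]$. This lets strong convexity absorb the residual, however irregular the residual is. Over many steps, the small tilts act as a restoring force, so that $\sum_{i<t}\psi_j(\xi_i)$ has second moment $\mathcal O(1/\lambda_j)$ instead of $t$. This cancels the noise at the optimum.

#### 3.1.3 Convergence Rates

In the *halving schedule*, epoch $\ell=0,1,\dots$ uses $\gamma_\ell=2^{-\ell}/(16(L+\mathcal L))$ and the corresponding $N_\ell$ and $\nu_\ell$.

**Corollary 1.** *Fix a kernel with $K_0(\xi,\xi)\le1$, and run the halving schedule with kernel $\nu_\ell K_0$ in epoch $\ell$. On every problem satisfying Assumptions 1 and 2, the following hold.*

*(i) If $K_0$ is complete, then $\mathbb E\|x_T-x_*\|^2=o(1/T)$.*

*(ii) For all $T\ge N_0$,*

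$$\mathbb E\|x_T-x_*\|^2\lesssim\Big(\frac{L+\mathcal L}{\mu T}\Big)^4\|x_0-x_*\|^2+\frac{L\,\|h\|_{K_0}^2}{\beta^2\mu^3}\,\frac{\log T}{T^2}.$$

The proof is in Appendix A.3.

**Remark 2.** Complete kernels exist on every standard Borel space: use the features $2^{-m/2}(\mathbf 1_{A_m}-\varphi(A_m))$ for a countable generating algebra $(A_m)_{m\ge1}$. Thus part (i) places no further condition on the problem. Part (ii) restricts the integrand only at the point $x_*$. The dimensions of $x$ and $\xi$ enter only through the displayed constants.

### 3.2 The Optimal Noise Floor

**Theoretical setup.** Fix an orthonormal system $(\psi_j)$ of mean-zero functions and a nonzero, square-summable sequence $s_1\ge s_2\ge\dots\ge0$. For a finite system, pad $s$ with zeros. Let $\mathcal P(s)$ consist of all problems, in any dimension, that satisfy Assumptions 1 and 2 and have

$$h=\sum_j\hat h_j\psi_j,\qquad\|\hat h_j\|\le s_j .$$

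Put $a=\gamma L\mathcal L/\mu$ and $J=\lfloor1/a\rfloor$, and define

$$V_*(\gamma)=\gamma\Big[a\Big(\sum_{j\le J}s_j\Big)^2+\sum_{j>J}s_j^2\Big].$$

**Definition 1.** A random sequence $(\xi_t)$ is *fair* on the horizon $T$ if $\sum_{t<\tau}\mathbb P(\xi_t\in\cdot)\ge\frac\tau2\varphi$ for all integers $\tau\in[T/2,T]$.

A fair sequence may depend arbitrarily on the problem and on the iterates. Independent sampling, doubly stochastic RR, randomized quasi-Monte Carlo, and balanced sampling are all fair. So is every sequence of permutations of a finite dataset, once $T\ge2n$.

**Theorem 2.** *Let $\gamma\le1/(16(L+\mathcal L))$ and $T\ge2/(\gamma\mu)$. Start SGD at $x_0=x_*$ and write $\mathrm{Err}=\frac1T\sum_{t<T}\mathbb E\Delta(x_t)$.*

*(i) There is a problem in $\mathcal P(s)$ on which every fair sequence has*
$$\mathrm{Err}\ge V_*(\gamma)/3750.$$

*(ii) Suppose $|\psi_j|\le B$ for all $j$. On every problem in $\mathcal P(s)$, balanced sampling with weights $\lambda_j\propto s_j$ for $j\le J$ has*
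$$\mathrm{Err}\lesssim B^2\log N\cdot V_*(\gamma).$$
*The weights $\lambda_j\propto1/j$ for $j\le J$, which do not depend on $s$, lose one further factor of $\log N$.*

Starting at $x_*$ isolates the noise floor; Theorem 1 covers other starting points. The lower bound also persists under varying stepsizes.

**Theorem 3.** *For every $T\ge1$, there is a problem in $\mathcal P(s)$ with the following property. Take any initial point, any deterministic stepsizes $\gamma_t\in(0,1/(2L)]$, and any samples with $\mathbb P(\xi_t\in\cdot)\ge\varphi/2$. Whenever $\sum_{t=t_0}^{t_0+T-1}\gamma_t\ge1/\mu$,*

$$\max_{t_0\le t\le t_0+T}\mathbb E\Delta(x_t)\ge\frac1{3750}\,V_*\Big(\frac1{\mu T}\Big).$$

Both proofs are in Appendix A.4. A total stepsize of order $1/\mu$ is what gradient descent needs to reduce its worst-case error by a constant factor.

**Why can no scheme do better?** Every step injects energy of order $\gamma^2\|h(\xi_t)\|^2$ into the iterate. To remove it faster than the curvature does, a scheme must correlate the next sample with the current error. An ER estimator can record this correlation in one extra coordinate, where it accumulates as a bias. A pathwise identity shows that either the energy or the bias must be large.

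**Remark 3 (The range of possible floors).** We have $V_*=\mathcal O(\gamma^2)$ if and only if $\sum_js_j<\infty$. For $s_j=j^{-\alpha}$ with $1/2<\alpha<1$, we have $V_*\asymp\gamma^{2\alpha}$, so every exponent between those of SGD and RR occurs. If $r$ of the $s_j$ equal $\sigma/\sqrt r$ and the rest vanish, then $V_*\asymp\gamma\sigma^2\min\{1,ar\}$.

**Remark 4 (The role of the noise covariance).** Let the $\psi_j$ be the normalized principal components of a noise $h$ with covariance $\Sigma$, and let the $s_j^2$ be its eigenvalues. Independent sampling is governed by $\operatorname{tr}\Sigma$. For small $\gamma$, the quantity $V_*$ is governed by $(\operatorname{tr}\Sigma^{1/2})^2$.

## 4 Discussions

### 4.1 Applications

**Balancing only the data.** For $\xi=(i,\eta)$, take $K=\nu(\mathbf 1\{i=i'\}-1/n)$, whose nonzero eigenvalues equal $\nu/n$. Let $\sigma_i^2$ be the Monte Carlo variance of component $i$ at $x_*$, and let $\sigma_{\rm sub}^2=\frac1n\sum_i\|\nabla f_i(x_*)\|^2$. Then

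$$V\lesssim\frac\gamma n\sum_i\sigma_i^2+\frac{\log N}{\beta^2}\,L\gamma^2n\,\sigma_{\rm sub}^2 .$$

For convex losses, this matches the unconstrained RR bound of Kim et al. (2024) up to the logarithm. Without any assumption on the components, it costs a further factor $\mathcal L/\mu$. Theorem 2(i) shows that this factor is necessary under ER alone.

**Gaussian noise.** For Gaussian $\eta$, center the kernel $\mathbf 1\{i=i'\}\exp(-\|\eta-\eta'\|^2/(2w^2))$ and divide it by four. The centering integrals have closed forms. The resulting $K_0$ is complete, because the Hilbert space of the Gaussian kernel is dense in $L^2$ (Steinwart & Christmann, 2008). Corollary 1 therefore applies with an explicit sampler.

**Sobolev noise.** Let $\xi$ be uniform on $[0,1]^p$, and let the coordinates of $h$ lie in the periodic Sobolev space $H^\alpha$, for an integer $1\le\alpha\le p/2$. The halving schedule with the trigonometric system and weights $\lambda_j\propto1/j$ gives

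$$\mathbb E\|x_T-x_*\|^2=\mathcal O\big(T^{-1-2\alpha/p}\log^2T\big)$$

without knowledge of $\alpha$ (Appendix A.3).

This exponent is optimal among all algorithms. For $g(x;\xi)=\mu x-y(\xi)$, finding $x_*$ amounts to integrating $y$. Any randomized method using $T$ values of $y$ has worst-case mean squared error $\Omega(T^{-1-2\alpha/p})$ on the unit ball of $H^\alpha$ (Bakhvalov, 1959; Novak, 1988).

### 4.2 Related Works

Stochastic approximation with low-discrepancy sequences goes back to Lapeyre et al. (1990). The closest upper bound is that of Lu et al. (2022a), who combine reshuffling with quasi-Monte Carlo data augmentation and obtain $\widetilde{\mathcal O}(1/T^2)$. They assume uniformly smooth losses and gradients of bounded Hardy–Krause variation, and their power of $\log T$ grows with the noise dimension. Lauand & Meyn (2022) obtain faster rates for smooth systems through sinusoidal probing and averaging. Corollary 1 needs no such regularity away from $x_*$, and part (i) needs none at $x_*$ either.

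One can also beat $1/T$ by changing the update. Examples are growing quasi-Monte Carlo batches (Buchholz et al., 2018) and predictors built from past gradients (arXiv:2612.30759). As in the literature on RR, our question is what the choice of samples alone can do.

For finite sums, see Mishchenko et al. (2020) and, more recently, Liu (2026). Our proof borrows the shifted reference point of the former. Lu et al. (2022b) improve on RR by balancing stored gradients. Rajput et al. (2022) and Cha et al. (2023) prove lower bounds against arbitrary permutations of smooth components. These are the closest precedents for Theorem 2(i), which covers general distributions and identifies the dependence on the whole noise spectrum.

The sampler adapts ideas from online thinning (Dwivedi et al., 2019) and the self-balancing walk (Alweiss et al., 2021). Dwivedi & Mackey (2022) showed that kernel thinning has dimension-free error for a single function. Hu et al. (2024) use self-repellent walks on finite graphs to reduce the asymptotic covariance of stochastic approximation. What we add is that a sufficiently weak repulsion is compatible with ER, and that its effect on SGD is essentially the best possible.

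### 4.3 Conclusions

Under ER, the $1/T$ rate of doubly stochastic SGD can always be improved through the samples alone, and $V_*$ describes the extent of the improvement.

The results have several limits.

- They concern unconstrained problems, and centering the kernel requires knowledge of $\varphi$.
- The upper and lower bounds differ by a factor of order $B^2\log N$, and we have not optimized the constants.
- The lower bounds concern the iterates of plain SGD, not their averages or variance-reduced methods.
- The hard problem does not have convex losses. We do not claim a matching lower bound for that smaller class.

## A Proofs

Throughout, we translate so that $x_*=0$ and write $\Delta_t=\Delta(x_t)$.

### A.1 Auxiliary Lemmas

We use Freedman's inequality (Freedman, 1975) in the following form. Let $X$ be a sum of martingale differences bounded in absolute value by $c$, whose conditional variances sum to at most $v$. Then

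$$\mathbb P(|X|\ge u)\le2\exp\Big(-\frac{u^2}{2(v+cu/3)}\Big).$$

**Lemma 1 (The sampler).** *Within one epoch, let $v(\xi)=(\sqrt{\lambda_j}\psi_j(\xi))_j\in\ell^2$ and $W_t=\sum_{i<t}v(\xi_i)$.*

*(a) For $t<N$, the conditional law of $\xi_t$ has a density $p_t$ with respect to $\varphi$, and $|p_t-1|\le\beta$.*

*(b) For $t<N$, the function $r_t=p_t-1+\Phi_t$ satisfies $\mathbb E\|r_t\|_\varphi^2\le N^{-2}$.*

*(c) For $t\le N$ and deterministic, square-summable vectors $c_j\in\mathbb R^d$,*
$$\mathbb E\Big\|\sum_jc_jW_{t,j}\Big\|^2\le6\sum_j\|c_j\|^2 .$$

*Proof.* We have $\|v\|^2\le\nu$, $\mathbb E_\varphi v=0$, and $\Phi_t=\langle W_t,v\rangle$. The covariance of $v$ is $\Lambda=\operatorname{diag}(\lambda_j)$, and $0\preceq\Lambda\preceq I$.

*The density.* The candidates are exchangeable and $\operatorname{clip}_\beta$ is odd, so

$$p_t(\xi)=1-\mathbb E_{\zeta'}\operatorname{clip}_\beta\big(\Phi_t(\xi)-\Phi_t(\zeta')\big).$$

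This proves (a). Since $\mathbb E_\varphi\Phi_t=0$, Jensen's inequality gives

$$\|r_t\|_\varphi^2\le\mathbb E_{\zeta,\zeta'}\big(|\langle W_t,v(\zeta)-v(\zeta')\rangle|-\beta\big)_+^2 .\tag{1}$$

In particular, $\|r_t\|_\varphi\le2\nu N\le N$ always.

*A linear recursion.* We have $\mathbb E_tv(\xi_t)=-\Lambda W_t+\mathbb E_\varphi[r_tv]$. Put $m_t=v(\xi_t)-\mathbb E_tv(\xi_t)$. Then $W_t=U_t+Z_t$, where

$$U_t=\sum_{i<t}(I-\Lambda)^{t-1-i}m_i,\qquad Z_t=\sum_{i<t}(I-\Lambda)^{t-1-i}\,\mathbb E_\varphi[r_iv].$$

The second part satisfies

$$\|Z_t\|\le\sqrt\nu\sum_{i<t}\|r_i\|_\varphi.\tag{2}$$

For fixed $t$ and deterministic $w\in\ell^2$, the variable $\langle w,U_t\rangle$ is a sum of martingale differences bounded by $2\sqrt\nu\|w\|$. Since $p_i\le2$, their conditional variances sum to at most

$$2\sum_jw_j^2\lambda_j\sum_{i\ge0}(1-\lambda_j)^{2i}\le2\|w\|^2.\tag{3}$$

*Clipping is rare.* Fix $\zeta,\zeta'$ and take $w=v(\zeta)-v(\zeta')$. The differences are bounded by $4\nu$, and the variance sum by $8\nu$. Freedman's inequality gives

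$$\mathbb P\big(|\langle w,U_t\rangle|\ge\beta/2\big)\le2e^{-\beta^2/(70\nu)}=2N^{-10}.$$

Also $|\langle w,U_t\rangle|\le4\nu N$. By Fubini's theorem, the quantity

$$\rho_t^2=\mathbb E_{\zeta,\zeta'}\big(|\langle U_t,v(\zeta)-v(\zeta')\rangle|-\beta/2\big)_+^2$$

satisfies $\mathbb E\rho_t^2\le32\nu^2N^{-8}\le N^{-8}$. By Markov's inequality, the event $\mathcal G=\{\rho_t\le1/N\text{ for all }t<N\}$ has probability at least $1-N^{-5}$.

On $\mathcal G$, we claim that $\|r_t\|_\varphi\le\rho_t$ for all $t<N$. Suppose this holds before time $t$. Then (2) gives $\|Z_t\|\le\sqrt\nu$, so

$$|\langle Z_t,v(\zeta)-v(\zeta')\rangle|\le2\nu\le\beta/2.$$

The claim at time $t$ now follows from (1). Consequently,

$$\mathbb E\|r_t\|_\varphi^2\le N^{-8}+N^2\cdot N^{-5}\le N^{-2},$$

which is (b).

Finally, (2), (b), and Minkowski's inequality give $\mathbb E\|Z_t\|^2\le1$. Together with (3), this yields $\mathbb E\langle w,W_t\rangle^2\le6\|w\|^2$. Summing over the $d$ coordinates proves (c). ∎

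**Lemma 2.** *Let $G$ be $\mu'$-strongly convex and $L'$-smooth, with minimum $G(0)=0$. For all $x,y$,*

$$\langle\nabla G(x),y\rangle\ge\tfrac34G(x)+\tfrac{\mu'}4\|y\|^2-\tfrac52L'\|y-x\|^2 .$$

*Proof.* Strong convexity gives

$$\langle\nabla G(x),x\rangle\ge G(x)+\tfrac{\mu'}2\|x\|^2\ge G(x)+\tfrac{\mu'}4\|y\|^2-\tfrac{\mu'}2\|y-x\|^2 .$$

Since $\|\nabla G(x)\|^2\le2L'G(x)$, we also have $|\langle\nabla G(x),y-x\rangle|\le\frac14G(x)+2L'\|y-x\|^2$. Combine these bounds and use $\mu'\le L'$. ∎

The next lemma is a special case of Holmstedt's (1970) formula. Write $P_I=\sum_{j\le I}s_j$ and $R_I=\sum_{j>I}s_j^2$.

**Lemma 3.** *For $J=\lfloor1/a\rfloor$ and every integer $I\ge0$, we have $aP_J^2+R_J\le3(aP_I^2+R_I)$.*

*Proof.* If $I\le J$, then $P_J\le P_I+\sqrt{JR_I}$ and $R_J\le R_I$. The claim follows from $aJ\le1$.

If $I>J$, then $P_J\le P_I$ and $s_{J+1}\le P_I/(J+1)\le aP_I$. Hence $R_J\le R_I+s_{J+1}P_I\le R_I+aP_I^2$. ∎

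### A.2 General Error Bound (Theorem 1)

We first analyze one epoch, conditionally on its initial point $x_0$.

**Splitting the noise.** Let $\mathcal A$ be the set of indices at which the second entry of the minimum in $V$ is the smaller one. It is finite because $\sum_j\lambda_j\le\nu$. Define

$$h_1=\sum_{j\in\mathcal A}\hat h_j\psi_j,\qquad h_0=h-h_1,\qquad S_t=\sum_{i<t}h_1(\xi_i),\qquad b_t=\mathbb E_th_0(\xi_t).$$

In terms of $W_t$,

$$S_t=\sum_{j\in\mathcal A}\frac{\hat h_j}{\sqrt{\lambda_j}}W_{t,j},\qquad b_t=\mathbb E_\varphi[r_th_0]-\sum_{j\notin\mathcal A}\sqrt{\lambda_j}\,\hat h_jW_{t,j}.$$

Lemma 1 therefore gives

$$\mathbb E\|S_t\|^2\le6\sum_{j\in\mathcal A}\frac{\|\hat h_j\|^2}{\lambda_j},\qquad\mathbb E\|b_t\|^2\le\frac{2\sigma^2}{N^2}+12\sum_{j\notin\mathcal A}\lambda_j\|\hat h_j\|^2.\tag{4}$$

The shifted iterate $y_t=x_t+\gamma S_t$ satisfies

$$y_{t+1}=y_t-\gamma d_t,\qquad d_t=\nabla F(x_t)+e(x_t;\xi_t)+h_0(\xi_t).$$

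**The drift.** Let $\bar e_t=\mathbb E_te(x_t;\xi_t)$. We claim that

$$\langle\nabla F(x_t)+\bar e_t,y_t\rangle\ge\tfrac12\Delta_t+\tfrac{3\mu}{16}\|y_t\|^2-4L\gamma^2\|S_t\|^2.\tag{5}$$

First let $\beta^2=\mu/(32\mathcal L)$. Since $\bar e_t=\mathbb E_\varphi[(p_t-1)e(x_t;\cdot)]$, Lemma 1(a) and ER give $\|\bar e_t\|^2\le2\beta^2\mathcal L\Delta_t=\mu\Delta_t/16$. Thus

$$|\langle\bar e_t,y_t\rangle|\le\tfrac\mu{16}\|y_t\|^2+\tfrac4\mu\|\bar e_t\|^2\le\tfrac\mu{16}\|y_t\|^2+\tfrac14\Delta_t .$$

Lemma 2 with $G=\Delta$ proves (5).

Now consider convex losses with $\beta=1/4$. The function $D(x;\xi)=f(x;\xi)-f(0;\xi)-\langle h(\xi),x\rangle$ is convex and nonnegative, with mean $\Delta(x)$. Put $G_t(x)=\mathbb E_\varphi[p_tD(x;\cdot)]$. Both $G_t-\frac34\Delta$ and $\frac54\Delta-G_t$ are convex and nonnegative. Hence $G_t$ is $\frac34\mu$-strongly convex and $\frac54L$-smooth, with minimum $G_t(0)=0$. Moreover, $\nabla G_t(x_t)=\nabla F(x_t)+\bar e_t$. Lemma 2 with $G=G_t$ again proves (5).

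**Per-step recurrence.** Since $p_t\le2$,

$$\mathbb E_t\|d_t\|^2\le2\|\nabla F(x_t)\|^2+2\|e(x_t;\cdot)+h_0\|_\varphi^2\le8(L+\mathcal L)\Delta_t+4\|h_0\|_\varphi^2 .$$

Also $|\langle b_t,y_t\rangle|\le\frac\mu{16}\|y_t\|^2+\frac4\mu\|b_t\|^2$. Expanding $\|y_{t+1}\|^2$ and using (5) and the bound on $\gamma$, we obtain

$$\mathbb E_t\|y_{t+1}\|^2\le\Big(1-\frac{\gamma\mu}4\Big)\|y_t\|^2-\frac\gamma2\Delta_t+\gamma\Big[8L\gamma^2\|S_t\|^2+\frac8\mu\|b_t\|^2+4\gamma\|h_0\|_\varphi^2\Big].$$

Here $\|h_0\|_\varphi^2=\sigma_\perp^2+\sum_{j\notin\mathcal A}\|\hat h_j\|^2$. By (4), the bracket has expectation at most $96V+16\sigma^2/(\mu N^2)$. Every coefficient in the definition of $V$ is at least $\mu\gamma^2$, so $V\ge\mu\gamma^2\sigma^2$, and the last term is at most $V/16$. Therefore

$$\mathbb E\|y_{t+1}\|^2\le\Big(1-\frac{\gamma\mu}4\Big)\mathbb E\|y_t\|^2-\frac\gamma2\mathbb E\Delta_t+100\gamma V.\tag{6}$$

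**Per-epoch recurrence.** We have $y_0=x_0$ and $\gamma^2\mathbb E\|S_t\|^2\le6V/L$. Unrolling (6), and separately summing it, gives for $t\le N$

$$\mathbb E\|x_t\|^2\le2e^{-\gamma\mu t/4}\|x_0\|^2+\frac{812V}\mu,\qquad\sum_{i<t}\mathbb E\Delta_i\le\frac{2\|x_0\|^2}\gamma+200tV.\tag{7}$$

Let $D_\ell$ be the mean squared error at the start of epoch $\ell$. Since $2e^{-4}\le1/16$,

$$D_{\ell+1}\le D_\ell/16+812V/\mu.\tag{8}$$

Hence $D_\ell\le16^{-\ell}D_0+867V/\mu$. Because $N\le17/(\gamma\mu)$, we have $16^{-\ell}\le e^{-\gamma\mu\ell N/8}$. The first bound of the theorem follows from (7).

For the second bound, sum (7) over epochs. At most $T/N$ epochs follow the first one, so

$$\sum_{t<T}\mathbb E\Delta_t\le\frac2\gamma\Big(\frac{16}{15}D_0+\frac TN\cdot\frac{867V}\mu\Big)+200TV\le\frac{3D_0}\gamma+310TV.\qquad∎$$

### A.3 Convergence Rates (Corollary 1 and Sobolev Noise)

Inequalities (7) and (8) hold in each epoch of the halving schedule, with that epoch's value $V_\ell$. Suppose that $V_\ell\le\varepsilon_\ell\gamma_\ell^q$ for some $q\in[1,2]$. Unrolling (8) shows that, for $T$ in epoch $\ell$,

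$$\mathbb E\|x_T\|^2\lesssim16^{-\ell}D_0+\frac{\gamma_\ell^q}\mu\sum_{i\le\ell}4^{-(\ell-i)}\varepsilon_i.\tag{9}$$

Moreover, $T\le\sum_{i\le\ell}N_i\le34/(\mu\gamma_\ell)$ and $16^{-\ell}=(\gamma_\ell/\gamma_0)^4$. For $\ell\ge1$, we also have $N_\ell\le2N_{\ell-1}\le2T$.

**Part (i).** Completeness gives $\sigma_\perp=0$. Let $\lambda_j^0$ be the eigenvalues of $K_0$. The coefficient of $\|\hat h_j\|^2$ in $V_\ell/\gamma_\ell$ is

$$\min\Big\{1+\frac{\nu_\ell\lambda_j^0}{\mu\gamma_\ell},\ \frac{L\gamma_\ell}{\nu_\ell\lambda_j^0}\Big\}\le1+\sqrt{L/\mu}.$$

For each $j$ it tends to zero, because $\gamma_\ell/\nu_\ell\to0$. Dominated convergence gives $\varepsilon_\ell=V_\ell/\gamma_\ell\to0$. Apply (9) with $q=1$.

**Part (ii).** We have $V_\ell\le L\gamma_\ell^2\|h\|_{K_0}^2/\nu_\ell$. Apply (9) with $q=2$.

**Sobolev noise.** Order the nonconstant real trigonometric functions by frequency. Then $B^2=2$ and $\sum_jj^{2\alpha/p}\|\hat h_j\|^2<\infty$. Use

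$$\lambda_j=\frac{\nu}{B^2H_J\,j}\quad(j\le J),\qquad H_J=\sum_{j\le J}\frac1j\le2\log N.\tag{10}$$

These weights satisfy $K(\xi,\xi)\le\nu$, and

$$V\lesssim\gamma\log^2N\sum_j\min\{1,aj\}\|\hat h_j\|^2\le\gamma\,a^{2\alpha/p}\log^2N\sum_jj^{2\alpha/p}\|\hat h_j\|^2 .$$

Apply (9) with $q=1+2\alpha/p$. ∎

### A.4 The Optimal Noise Floor (Theorems 2 and 3)

**Upper bound.** Take $\lambda_j=\nu s_j/(B^2P_J)$ for those $j\le J$ with $s_j>0$, and take $K=0$ if $J=0$. Then $K(\xi,\xi)\le\nu$. Since $1/\nu=22400(\mathcal L/\mu)\log N$,

$$V\le\gamma R_J+\frac{L\gamma^2B^2P_J^2}\nu\lesssim B^2\log N\cdot V_*(\gamma).$$

For the weights (10), monotonicity gives $js_j\le P_J$ for $j\le J$. Thus $\sum_{j\le J}js_j^2\le P_J^2$, and the same bound holds with a further factor $2\log N$. Theorem 1 now proves Theorem 2(ii).

**The hard problem.** For Theorem 3, set $\gamma=1/(\mu T)$ in what follows. Truncate $s$ after $k$ terms, with $k$ large enough to retain at least half of $V_*(\gamma)$. From here on, $P_I$ and $R_I$ refer to the truncated sequence.

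For $\theta>0$, put $w_j=1/\max\{s_j,\theta\}$ and $M=\sum_{j\le k}w_js_j^2$. As $\theta$ increases, the ratio $M/\theta$ decreases continuously from $\infty$ to $0$. We may therefore choose $\theta$ with $\theta=aM$.

Let $I$ be the number of $s_j$ that exceed $\theta$. Then $M=P_I+R_I/\theta$, and in particular $\theta\ge aP_I$. By Lemma 3,

$$\gamma\theta M=\gamma(\theta P_I+R_I)\ge\gamma(aP_I^2+R_I)\ge V_*(\gamma)/6.\tag{11}$$

Write $x=(z,u)\in\mathbb R^k\times\mathbb R$ and $A=\sqrt{L\mathcal L}$. Define

$$F(x)=\frac L2\|z\|^2+\frac\mu2u^2,\qquad c(z;\xi)=\sum_{j\le k}w_js_jz_j\psi_j(\xi),$$

and take the estimator with coordinates

$$g_{z_j}(x;\xi)=Lz_j+s_j\psi_j(\xi),\qquad g_u(x;\xi)=\mu u-A\,c(z;\xi).$$

It is unbiased, and $\|\hat h_j\|=s_j$ for $j\le k$. Since $w_js_j\le1$,

$$\|e(x;\cdot)\|_\varphi^2=A^2\sum_jw_j^2s_j^2z_j^2\le L\mathcal L\|z\|^2\le2\mathcal L\,\Delta(x).$$

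So the problem belongs to $\mathcal P(s)$.

**A pathwise identity.** Let

$$Q_t=\sum_jw_jz_{t,j}^2,\qquad q(\xi)=\sum_jw_js_j^2\psi_j(\xi)^2,\qquad\omega_t=1-\gamma_tL\in[\tfrac12,1].$$

Then $q\ge0$ and $\mathbb E_\varphi q=M$. For any sequence of samples, the SGD update gives

$$Q_{t+1}=\omega_t^2Q_t-2\omega_t\gamma_tc(z_t;\xi_t)+\gamma_t^2q(\xi_t),$$

$$u_{t+1}=(1-\gamma_t\mu)u_t+\gamma_tA\,c(z_t;\xi_t).$$

Eliminating $c$ yields

$$\frac{\gamma_t^2q(\xi_t)}{\omega_t}=\frac{Q_{t+1}}{\omega_t}-\omega_tQ_t+\frac2A\big(u_{t+1}-u_t+\gamma_t\mu u_t\big).$$

Sum over $t_0\le t<t_1$ and use $1\le1/\omega_t\le1+2\gamma_tL\le2$. This gives

$$\sum_{t=t_0}^{t_1-1}\gamma_t^2q(\xi_t)\le2Q_{t_1}+L\sum_{t=t_0+1}^{t_1-1}(2\gamma_{t-1}+\gamma_t)Q_t+\frac2A\Big(u_{t_1}-u_{t_0}+\mu\sum_{t=t_0}^{t_1-1}\gamma_tu_t\Big).\tag{12}$$

We bound the right side using

$$Q_t\le\frac{2\Delta_t}{L\theta},\qquad|u_t|\le\sqrt{2\Delta_t/\mu}.$$

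**Constant stepsize.** Let $E=\mathrm{Err}$, which we may assume finite. At least $T/3$ integers lie in $[T/2,T-1]$, so one of them, say $\tau$, has $\mathbb E\Delta_\tau\le3E$. Take expectations in (12) with $t_0=0$ and $t_1=\tau$. Fairness and Jensen's inequality give

$$\frac{\gamma^2TM}4\le(6+3\gamma LT)\frac{2E}{L\theta}+\frac2A\big(\sqrt3+\gamma\mu T\big)\sqrt{\frac{2E}\mu}.$$

Since $\gamma LT\ge\gamma\mu T\ge2$, it follows that

$$\frac{\gamma M}4\le\frac{12E}\theta+\frac{4\sqrt{2\mu E}}A.\tag{13}$$

**Varying stepsizes.** Let $E$ be the maximum in Theorem 3, again assumed finite, and let $\Gamma\ge1/\mu$ be the total stepsize in the window. By Cauchy–Schwarz, $\sum_t\gamma_t^2\ge\Gamma^2/T\ge\gamma\Gamma$. Taking expectations in (12) with $t_1=t_0+T$ gives

$$\frac{\gamma\Gamma M}2\le(2+3L\Gamma)\frac{2E}{L\theta}+\frac2A(2+\mu\Gamma)\sqrt{\frac{2E}\mu}\le\Gamma\Big(\frac{10E}\theta+\frac{6\sqrt{2\mu E}}A\Big).$$

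This also implies (13).

**Conclusion.** Write $E=X^2\gamma\theta M$ with $X\ge0$. Because $\theta=\gamma A^2M/\mu$, inequality (13) becomes

$$\tfrac14\le12X^2+4\sqrt2\,X.$$

Hence $X\ge1/25$, and (11) gives $E\ge V_*(\gamma)/3750$. This proves Theorem 2(i) and Theorem 3. ∎

**Remark 5 (Realization by losses).** The hard estimator is affine in $x$, but it is not a gradient field. If each $\psi_j$ takes finitely many values, as in a finite sum, then Theorem 2(i) also holds for gradients of $C^\infty$ losses, with a constant 18 times smaller.

To see this, run the construction with $A^2=L\mathcal L/18$ and $\theta=aM/18$. Only finitely many points can be reached in $T$ steps. Around each reachable $x'\ne0$, place a ball of radius $\delta$. Choose $\delta$ so small that the balls are disjoint, avoid $0$, and satisfy $\Delta\ge\Delta(x')/2$ on the ball around $x'$.

Let $\chi$ be a smooth bump supported in the unit ball and equal to $1$ near $0$, with $0\le\chi\le1$ and $\|\nabla\chi\|\le2$. Set

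$$f(x;\xi)=F(x)+\langle h(\xi),x\rangle+\sum_{x'}\chi\Big(\frac{x-x'}\delta\Big)\langle e(x';\xi),x-x'\rangle .$$

Then $\mathbb E_\varphi f=F$, and $\nabla f=g$ at every reachable point, so the iterates are unchanged. The new residual has norm at most $3\|e(x';\xi)\|$ on the ball around $x'$ and vanishes outside the balls. Therefore ER holds with constant $\mathcal L$.
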